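\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Hil}{\mathcal H}
\newcommand{\Id}{\mathcal I}
\newcommand{\Ran}{\mathcal R}
\newcommand{\Ker}{\mathcal N}
\newcommand{\Ex}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}

\title{On Riesz bases contained in localized fusion frame systems: a sharp threshold in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a fusion Riesz basis, centralized and distributed reconstruction agree. We ask when the subspaces of a given fusion frame can be shrunk to a fusion Riesz basis. The subspaces may have any dimension. We assume that they are attached to a point set of at most quadratic growth, such as a relatively separated subset of the plane, and that their weighted Hilbert--Schmidt overlaps decay faster than every power of the distance.

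To each choice of local frames with common bounds we assign its \emph{spread}, a second moment per unit area of the Gram projection of the global frame. We prove that the subspaces can be shrunk to a fusion Riesz basis if and only if some choice has spread less than $1/(2\pi)$. If these local frames have uniformly bounded cardinality, the global frame itself contains a Riesz basis. The constant is optimal: Gaussian Gabor frames over square lattices have spread exactly $1/(2\pi)$ and contain no Riesz basis. For point sets of subquadratic growth the condition on the spread always holds.
\end{abstract}

\section{Introduction}

A fusion frame system consists of weighted subspaces, local frames for these subspaces, and the global frame obtained by collecting the local ones \cite{CK,CKL}. K\"ohldorfer and Balazs \cite{KB} related the three layers through block diagonal operators. They showed that a global Riesz basis forces the subspaces to form a fusion Riesz basis, and that centralized and distributed reconstruction coincide over every fusion Riesz basis. This suggests the question of which redundant systems can be brought into this situation by discarding part of each subspace, that is, by a refinement in the sense of Ruiz and Stojanoff \cite{RS}.

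For one-dimensional subspaces, this is the old question of which frames contain a Riesz basis. Frames of finite excess \cite{Hol} and Riesz frames \cite{Chr} do, but general frames do not \cite{Sei95,CC}. Localized frames can be thinned until their density is arbitrarily close to the critical one \cite{BCL}; see \cite{BvV} for the dual problem on Riesz sequences. Actual Riesz bases have been extracted in special spaces, such as the Gaussian shift-invariant space on the line \cite{BBG}. In the plane, fast decay alone cannot suffice, because Gaussian Gabor frames contain no Riesz basis \cite{Sei92}. This is an instance of the Balian--Low phenomenon.

We show that in a precise sense these are the best localized counterexamples. Suppose that the subspaces sit at points $x_i$, that balls of large radius $R$ contain $O(R^2)$ of these points, and that the weighted overlaps of distinct subspaces decay faster than every power in the Hilbert--Schmidt norm. Let $P=(P_{ik})$ be the orthogonal projection onto the range of the global analysis operator. We define the \emph{spread} by
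\begin{equation}\label{spread}
\sigma(P)=\limsup_{R\to\infty}\,\sup_x\frac1{\pi R^2}\sum_{|x_i-x|\le R}\ \sum_{k\ne i}\big(|x_i-x|-|x_k-x|\big)^2\,\|P_{ik}\|_2^2 .
\end{equation}
It does not change when the point set is dilated. We prove that the fusion frame can be refined to a fusion Riesz basis if and only if it carries a fusion frame system with $\sigma<1/(2\pi)$ (Theorem \ref{main}). If the local frames of such a system have uniformly bounded cardinality, a Riesz basis can be selected from the given vectors (Theorem \ref{select}). Gaussian Gabor frames over square lattices have $\sigma=1/(2\pi)$, whatever their redundancy (Proposition \ref{gauss}). No periodicity is assumed in the two theorems. If the point set grows subquadratically, the spread vanishes, so localization alone is enough (Corollary \ref{thin}).

For periodic projections, \eqref{spread} is a multiple of the gauge invariant spread of Marzari and Vanderbilt \cite{MV}. There it is known that $2\pi\sigma$ dominates the modulus of the Chern number \cite{Roy}, whose vanishing yields a localized Wannier basis \cite{Pan}. Such a basis is in general not taken from the given vectors or subspaces.

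Our proof draws a random subfamily from the determinantal measure of $P$ \cite{Lyo}. We conjugate the resulting inverse matrix by the exponential of the logarithmic potential of that same random subfamily. When $\sigma<1/(2\pi)$, the conjugated entries decay in mean square faster than the inverse distance. This gives local stability estimates, which the Lov\'asz local lemma \cite{EL} makes valid everywhere at once. Several ingredients have well-known antecedents. Logarithmic test functions and exponential tilting appear in \cite{MS} and, for the rigidity of determinantal processes, logarithmic test functions appear in \cite{GP}. The passage from one large scale to all scales follows the pattern of finite volume criteria for Anderson localization \cite{ASFH}.

\section{Preliminaries}

All Hilbert spaces are complex and separable. We write $\Ran(T)$ and $\Ker(T)$ for range and kernel, $\|T\|_2$ for the Hilbert--Schmidt norm, $\Id$ for the identity, and $\pi_V$ for the orthogonal projection onto $V$. Projections are always orthogonal. Any two projections satisfy
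\begin{equation}\label{PQ}
P+Q-\Id=QP-(\Id-Q)(\Id-P).
\end{equation}
Hence the self-adjoint operator $P+Q-\Id$ is invertible if and only if $Q$ is bounded from below on $\Ran(P)$ and $\Id-Q$ is bounded from below on $\Ker(P)$. In that case $Q$ maps $\Ran(P)$ bijectively onto $\Ran(Q)$.

\subsection{Frames and fusion frames}

We use the notation of \cite{KB}. The synthesis, analysis and frame operators of a frame $\psi$ for $\Hil$ are $D_\psi$, $C_\psi=D_\psi^*$ and $S_\psi=D_\psi C_\psi$. Its \emph{Gram projection} $P_\psi=C_\psi S_\psi^{-1}D_\psi$ is the projection onto $\Ran(C_\psi)$.

A family $V=(V_i,v_i)_{i\in I}$ of nonzero closed subspaces with positive weights is a \emph{fusion frame} if
\[
D_V:\Big(\sum_{i\in I}\oplus V_i\Big)_{\ell^2}\to\Hil,\qquad (f_i)_{i\in I}\mapsto\sum_{i\in I}v_if_i,
\]
is bounded and surjective. It is a \emph{fusion Riesz basis} if $D_V$ is also injective. We put $C_V=D_V^*$ and $S_V=D_VC_V$, and note that $v_i\le\|D_V\|$.

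If $\varphi^{(i)}=(\varphi_{ij})_{j\in J_i}$ are frames for the $V_i$ with common bounds, then $(V_i,v_i,\varphi^{(i)})_{i\in I}$ is a \emph{fusion frame system} over $V$. Its global frame $v\varphi=(v_i\varphi_{ij})$ satisfies \cite[Proposition 4.2]{KB}
\begin{equation}\label{synth}
D_{v\varphi}=D_V\bigoplus_{i\in I}D_{\varphi^{(i)}}
\quad\text{on }\Big(\sum_{i\in I}\oplus\,\ell^2(J_i)\Big)_{\ell^2}.
\end{equation}

\begin{definition}
A \emph{Riesz refinement} of $V$ is a family of closed subspaces $W_i\subseteq V_i$ such that $(W_i,v_i)$, with the zero subspaces omitted, is a fusion Riesz basis for $\Hil$.
\end{definition}

\subsection{Localization}

Throughout, the countable set $I$ comes with points $x_i\in\mathbb R^n$, not necessarily distinct, such that
\begin{equation}\label{growth}
\#\{i:|x_i-x|\le R\}\le c_0(1+R)^2\qquad(x\in\mathbb R^n,\ R\ge0).
\end{equation}
Put $d_{ik}=|x_i-x_k|$. Then $\sup_i\sum_k(1+d_{ik})^{-3}<\infty$.

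For an operator $T$ between Hilbert direct sums over $I$, we denote its blocks by $T_{ik}$. We write $\chi_F$ for the projection onto the summands indexed by $F\subseteq I$, and we identify functions on $I$ with multiplication operators. We call $T$ \emph{localized} if
\[
\|T\|+\sup_{i\ne k}\,(1+d_{ik})^s\|T_{ik}\|_2<\infty\qquad\text{for every }s>0 .
\]
A family of operators is \emph{uniformly localized} if each of these quantities is bounded on it. Bounded block diagonal operators are localized. Formula \eqref{spread} defines $\sigma(T)$ for every localized $T$. The function $\sigma^{1/2}$ is a seminorm, and
\begin{equation}\label{sigmabound}
\sigma(T)^{1/2}\le c\,\sup_{i\ne k}\,(1+d_{ik})^3\|T_{ik}\|_2 .
\end{equation}
The following is a variant of Jaffard's lemma \cite{Jaf}.

\begin{lemma}\label{wiener}
\begin{itemize}
\item[(a)] Adjoints and products of uniformly localized families are uniformly localized.
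\item[(b)] The same holds for inverses, provided they exist and have uniformly bounded norms.
\item[(c)] If the members of a uniformly localized family are positive with spectrum in a fixed set $\{0\}\cup[A,B]$, $A>0$, then their range projections and pseudo inverses are uniformly localized.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $i\ne k$, every term of $\sum_mT_{im}T'_{mk}$ has an off-diagonal factor, and $1+d_{ik}\le(1+d_{im})(1+d_{mk})$.

(b) Let $b$ be a bounded $1$-Lipschitz function of the position. By Schur's test, the $m$-fold commutator of $T$ with $b$ has a norm bound independent of $b$. By the Leibniz rule, the same holds for $T^{-1}$. The choice $b(x)=\min(|x-x_i|,d_{ik})$ gives $\|(T^{-1})_{ik}\|\le c_s(1+d_{ik})^{-s}$ for all $s$. For $i\ne k$ we have
\[
(T^{-1})_{ik}=-\chi_{\{i\}}T^{-1}[T,\chi_{\{k\}}]T^{-1}\chi_{\{k\}},
\qquad
\|\chi_{\{m\}}[T,\chi_{\{k\}}]\|_2\le c_s(1+d_{mk})^{-s}.
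\]
Summation over $m$ gives the decay in the Hilbert--Schmidt norm.

(c) Both operators are contour integrals of the resolvent around $[A,B]$, so (b) applies.
\end{proof}

A frame $(\psi_i)_{i\in I}$ is \emph{localized} if $C_\psi D_\psi$ is. A fusion frame $V$ is \emph{localized} if $C_VD_V$ is, which means that
\[
v_iv_k\|\pi_{V_i}\pi_{V_k}\|_2\le c_s(1+d_{ik})^{-s}\qquad(i\ne k,\ s>0).
\]
In that case \eqref{synth} and Lemma \ref{wiener} show that $P_{v\varphi}$ is localized for every fusion frame system over $V$. We call $\sigma(P_{v\varphi})$ the \emph{spread} of the system.

If the local frames are Parseval, then $\|(P_{v\varphi})_{ik}\|_2=v_iv_k\|\pi_{V_i}S_V^{-1}\pi_{V_k}\|_2$. For a fusion Riesz basis these numbers vanish when $i\neq k$; compare \cite[Example 4.5]{KB}.

\subsection{Determinantal measures}

We recall some standard facts, see \cite{Lyo}. Let $0\le K\le\Id$ on $\ell^2(I)$, and let $K_F$ denote its compression to $\ell^2(F)$. There is a probability measure $\mu_K$ on the subsets $Y\subseteq I$ such that, for finite $F\subseteq I$ and $Y_0\subseteq F$,
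\begin{equation}\label{dpp}
\mu_K(Y\cap F=Y_0)=(-1)^{|F\setminus Y_0|}\det\big(K_F-\chi_{F\setminus Y_0}\big).
\end{equation}
For real, finitely supported $h$,
\begin{equation}\label{laplace}
\Ex\exp\Big(\sum_{k\in Y}h_k\Big)=\det\big(\Id+(e^h-1)K\big).
\end{equation}
If $F$ and $F'$ are disjoint and $\chi_FK\chi_{F'}=0$, then \eqref{dpp} shows that $Y\cap F$ and $Y\cap F'$ are independent.

We use the local lemma \cite{EL} in the following form. Consider finitely many events of probability at most $p$, each independent of the $\sigma$-algebra generated by all but at most $\Delta\ge1$ of the others. If $4p\Delta\le1$, then with positive probability none of them occurs.

\section{Localized projections and block diagonal projections}

The aim of this section is to find, for a localized projection $P$ with $\sigma(P)<1/(2\pi)$, a block diagonal projection $Q$ such that $P+Q-\Id$ is invertible. We begin with scalar blocks and two general estimates.

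\begin{lemma}\label{det}
Let $F$ be finite and $0\le K,K'\le\Id$ on $\ell^2(F)$. For $Y\subseteq F$ with $\mu_K(Y)>0$ put $G=(K-\chi_{F\setminus Y})^{-1}$.
\begin{itemize}
\item[(a)] If $i\notin Y$ and $j\in Y$, then $\mu_K(Y)|G_{ij}|^2\le\mu_K(Y\triangle\{i,j\})$.
\item[(b)] $\Ex|G_{ij}|\le2$ for all $i,j\in F$.
\item[(c)] $\sum_{Y\subseteq F}|\mu_K(Y)-\mu_{K'}(Y)|\le2|F|^2\|K-K'\|$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\epsilon_i=1$ for $i\in Y$ and $\epsilon_i=-1$ otherwise. Changing the membership of $i$ subtracts $\epsilon_i\chi_{\{i\}}$ from the matrix in \eqref{dpp} and reverses the sign in front of the determinant. Thus, for $i\ne j$,
\[
q_i:=\frac{\mu_K(Y\triangle\{i\})}{\mu_K(Y)}=\epsilon_iG_{ii}-1,\qquad
q_{ij}:=\frac{\mu_K(Y\triangle\{i,j\})}{\mu_K(Y)}=q_iq_j-\epsilon_i\epsilon_j|G_{ij}|^2 .
\]
These ratios are nonnegative and have expectation at most $1$. This gives (a). It also gives $|G_{ii}|=1+q_i$ and $|G_{ij}|\le\frac12(q_i+q_j)+q_{ij}^{1/2}$, hence (b).

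For (c), let $\mu_t$ belong to $K_t=K+t(K'-K)$, $0<t<1$. If $\mu_t(Y)>0$, then
\[
\tfrac{d}{dt}\mu_t(Y)=\mu_t(Y)\tr\big((K_t-\chi_{F\setminus Y})^{-1}(K'-K)\big).
\]
If $\mu_t(Y)=0$, the derivative vanishes, since $t$ is then a minimum point. Sum over $Y$, apply (b), and integrate.
\end{proof}

For a projection $P$ on $\ell^2(I)$ and real, finitely supported $h$, put
\[
N_Y(h)=\sum_{k\in Y}h_k-\tr(hP),\qquad
\mathcal E(h)=\|[h,P]P\|_2^2=\frac12\sum_{k,l}(h_k-h_l)^2|P_{kl}|^2 .
\]

\begin{lemma}\label{expmom}
Let $\Pi_t=e^{th/2}Pe^{-th/2}$. With respect to $\mu_P$,
\[
\log\Ex\,e^{N_Y(h)}\le\frac12\sup_{0\le t\le1}\big\|[h,\Pi_t]\Pi_t\big\|_2^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{laplace}, $Z(t):=\log\Ex\exp(t\sum_{k\in Y}h_k)$ equals $\log\det(Pe^{th}P)$, where the determinant is taken on $\Ran(P)$. The projection onto $e^{th/2}\Ran(P)$ is
\[
P_t=e^{th/2}P(Pe^{th}P)^{-1}Pe^{th/2}.
\]
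Differentiation gives $Z'(t)=\tr(hP_t)$ and $P_t'=\frac12(hP_t+P_th)-P_thP_t$. Hence $Z''(t)=\|(\Id-P_t)hP_t\|_2^2$. The idempotent $\Pi_t$ has the same range as $P_t$, so
\[
(\Id-P_t)hP_t=(\Id-P_t)[h,\Pi_t]\Pi_tP_t .
\]
Taylor's formula for $Z(1)-Z'(0)$ finishes the proof.
\end{proof}

Up to Theorem \ref{scalar}, we fix a localized projection $P$ on $\ell^2(I)$ with $\sigma(P)<1/(2\pi)$. Choose $\kappa$ with $2\pi\sigma(P)<\kappa<1$. Then choose $\varepsilon\in(0,\frac12)$ and $\beta>0$ such that
\begin{equation}\label{beta}
(4-2\kappa)(1-\varepsilon)=2+4\beta .
\end{equation}
This choice is where the threshold enters. For a large parameter $r$, put
\[
\rho=r^\varepsilon,\qquad \ell=\rho^{1/2},\qquad L=\log(r/\rho),\qquad \langle u\rangle=(u^2+\rho^2)^{1/2}.
\]
Constants $c$ may change from line to line, but do not depend on $r$ or on the points of $\mathbb R^n$ under consideration. We use the truncated logarithm
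\[
\gamma(u)=\int_u^\infty t\,\big(\langle t\rangle^{-2}-\langle r\rangle^{-2}\big)_+\,dt .
\]
It vanishes for $u\ge r$. Moreover $L-\frac12\le\gamma(0)\le L+1$ and $|\gamma'(u)|\le u\langle u\rangle^{-2}$. The gradient of $y\mapsto\gamma(|y|)$ is Lipschitz, and its derivative has norm at most $3\langle|y|\rangle^{-2}$ almost everywhere. Define
\[
\phi_x(k)=\gamma(|x_k-x|),\qquad \Phi_Y(x)=N_Y(\phi_x).
\]

\begin{lemma}\label{potential}
For all sufficiently large $r$, the following hold with respect to $\mu_P$.
\begin{itemize}
\item[(a)] $\Ex\,e^{\pm2\Phi_Y(x)}\le e^{\kappa L}$ for all $x$.
\item[(b)] $\Ex\,e^{2(\Phi_Y(x)-\Phi_Y(y))}\le e^{2\kappa L}$ whenever $|x-y|\ge3r$.
\item[(c)] $\Ex\,e^{\ell(\Phi_Y(x)-\Phi_Y(y))}\le c$ whenever $|x-y|\le\ell$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $u_k=|x_k-x|$. Since $\langle u\rangle\le\langle u'\rangle(1+|u-u'|/\rho)$, the bound on $\gamma'$ gives
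\begin{align}
|\phi_x(k)-\phi_x(l)|&\le\frac{|u_k-u_l|}{\langle u_k\rangle}\,(1+d_{kl}/\rho),\label{diff1}\\
|\phi_x(k)-\phi_x(l)|&\le\log(1+d_{kl}/\rho).\label{diff2}
\end{align}
By \eqref{growth}, we have $\sum_{u_k\le2r}\langle u_k\rangle^{-2}\le cL$ and $\sum_k\langle u_k\rangle^{-4}\le c\rho^{-2}$.

Let $T$ range over a uniformly localized family. A pair $(k,l)$ with $u_k>2r$ contributes to $\|[\phi_x,T]\|_2^2$ only if $u_l\le r$. Then $d_{kl}\ge r$, so these pairs contribute $o(1)$ in total. Applying \eqref{diff1} to the other pairs, we obtain
\begin{equation}\label{crude}
\|[\phi_x,T]\|_2^2\le cL .
\end{equation}

For $T=P$ we keep track of the leading constant. Fix $\sigma'$ with $\sigma(P)<\sigma'<\kappa/(2\pi)$, and put $m_k=\sum_l(u_k-u_l)^2|P_{kl}|^2$. By \eqref{spread},
\[
M(u):=\sum_{u_k\le u}m_k\le\pi\sigma'u^2+c\qquad(u\ge0).
\]
Replacing the factor $(1+d_{kl}/\rho)^2$ coming from \eqref{diff1} by $1$ causes an error $O(L/\rho)$. Partial summation therefore gives
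\begin{equation}\label{energy}
\begin{split}
2\mathcal E(\phi_x)&\le\sum_{u_k\le2r}\frac{m_k}{\langle u_k\rangle^2}+o(1)\\
&=\frac{M(2r)}{\langle2r\rangle^2}+\int_0^{2r}\frac{2uM(u)}{\langle u\rangle^4}\,du+o(1)
\le2\pi\sigma'L+c .
\end{split}
\end{equation}
If $|x-y|\ge3r$, the supports of $\phi_x$ and $\phi_y$ are at distance at least $r$, and
\begin{equation}\label{additive}
\mathcal E(\phi_x-\phi_y)-\mathcal E(\phi_x)-\mathcal E(\phi_y)=2\sum_{k,l}\phi_x(k)\phi_y(l)|P_{kl}|^2=o(1).
\end{equation}

Now let $h=\pm2\phi_x$ or $h=2(\phi_x-\phi_y)$. For $0\le t\le1$, \eqref{diff2} gives
\[
|(\Pi_t-P)_{kl}|\le\big((1+d_{kl}/\rho)^2-1\big)|P_{kl}|\le\rho^{-1}(1+d_{kl})^2|P_{kl}| .
\]
Thus the operators $\rho(\Pi_t-P)$ are uniformly localized. It follows that $\|\Pi_t-P\|\le c/\rho$ and, by \eqref{crude}, that $\|[h,\Pi_t-P]\|_2\le c\sqrt L/\rho$. Lemma \ref{expmom} yields $\log\Ex\,e^{N_Y(h)}\le\frac12\mathcal E(h)+o(1)$. Since $2\pi\sigma'<\kappa$, (a) and (b) follow from \eqref{energy} and \eqref{additive}.

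For (c), let $h=\ell(\phi_x-\phi_y)$. Then $|h|\le\ell^2/\rho=1$. The bound on second derivatives gives
\[
|h_k-h_l|\le3\rho\,d_{kl}(2+d_{kl})^2\langle u_k\rangle^{-2},
\]
so $\mathcal E(h)\le c$. The operator $[h,\Pi_t]\Pi_t=e^{th/2}[h,P]Pe^{-th/2}$ has squared Hilbert--Schmidt norm at most $e^2\mathcal E(h)$, and Lemma \ref{expmom} applies.
\end{proof}

For $z\in\mathbb R^n$ consider the finite sets
\begin{gather*}
F=\{k:|x_k-z|\le10r\},\qquad F_0=\{k:|x_k-z|\le r\},\\
F_1=\{k:5r\le|x_k-z|\le8r\}.
\end{gather*}
Given $Y\subseteq I$, define the weight $w_k=\exp\Phi_Y(x_k)$. It does not depend on $z$.

\begin{definition}
The set $Y$ is \emph{good at $z$} if the following hold.
\begin{itemize}
\item[(G1)] $G=(P_F-\chi_{F\setminus Y})^{-1}$ exists on $\ell^2(F)$, and $\|G\|\le r^5$.
\item[(G2)] For $k,l\in F_0\cup F_1$ we have $r^{-3}\le w_k\le r^3$, and $w_k\le e\,w_l$ if $d_{kl}\le\ell$.
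\item[(G3)] Both $w\chi_{F_0\setminus Y}G\chi_{F_1\cap Y}w^{-1}$ and $w^{-1}\chi_{F_0\cap Y}G\chi_{F_1\setminus Y}w$ have Hilbert--Schmidt norm at most $r^{1-\beta}$.
\end{itemize}
\end{definition}

These conditions depend only on $Y\cap F$. Replacing $(P,Y)$ by $(\Id-P,I\setminus Y)$ changes $G$ to $-G$ and $w$ to $w^{-1}$, and so preserves them.

\begin{lemma}\label{likely}
As $r\to\infty$, the $\mu_P$-probability that $Y$ is good at $z$ tends to $1$, uniformly in $z$.
\end{lemma}

\begin{proof}
We have $|F|\le cr^2$. Lemma \ref{det}(b) gives $\Ex\|G\|\le cr^4$, so (G1) fails with probability at most $c/r$. By Lemma \ref{potential}(a),(c) and Markov's inequality, (G2) fails with probability at most $cr^{-3}+cr^4e^{-\ell}$.

Let one of $i,j$ lie in $F_0$ and the other in $F_1$, so that $d_{ij}\ge4r$. Suppose that $i\notin Y$ and $j\in Y$. Passing from $Y$ to $Y\triangle\{i,j\}$ increases $\Phi_Y(x_i)$ by $\gamma(0)$ and decreases $\Phi_Y(x_j)$ by $\gamma(0)$. This map on subsets of $F$ is injective. Hence Lemma \ref{det}(a), Lemma \ref{potential}(b) and \eqref{beta} give
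\[
\Ex\Big[\mathbf 1_{\{i\notin Y,\,j\in Y\}}|G_{ij}|^2\frac{w_i^2}{w_j^2}\Big]
\le e^{-4\gamma(0)}\,\Ex\Big[\frac{w_i^2}{w_j^2}\Big]
\le c\,e^{-(4-2\kappa)L}=c\,r^{-2-4\beta}.
\]
There are at most $cr^4$ such pairs, and $G$ is self-adjoint. Thus each squared norm in (G3) has expectation at most $cr^{2-4\beta}$, and (G3) fails with probability at most $cr^{-2\beta}$.
\end{proof}

Write $P=\widehat P+\Theta$, where $\widehat P$ keeps the entries of $P$ with $d_{kl}\le\ell$. Since $\ell=r^{\varepsilon/2}$ and $P$ is localized, Schur's test gives
\begin{equation}\label{tail}
\delta:=\|\Theta\|\le r^{-12}
\end{equation}
for large $r$. Let $\mathcal Z=(r/\sqrt n)\mathbb Z^n$. As $z$ runs through $\mathcal Z$, the sets $F_0$ cover $I$, and the sets $F$ overlap with multiplicity bounded in terms of $n$.

\begin{lemma}\label{everywhere}
For all sufficiently large $r$ there is a set $Y\subseteq I$ that is good at every $z\in\mathcal Z$.
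\end{lemma}

\begin{proof}
The operator $K=(\widehat P+\delta\Id)/(1+2\delta)$ satisfies $0\le K\le\Id$ and $\|K-P\|\le2\delta$. We draw $Y$ from $\mu_K$, while goodness is still defined by $P$. By Lemma \ref{det}(c), applied to $K_F$ and $P_F$, the probability of being good at $z$ changes by at most $cr^4\delta$. So it still tends to $1$, uniformly in $z$.

Since $K_{kl}=0$ for $d_{kl}>\ell$, the event at $z$ is independent of the $\sigma$-algebra generated by the events at all $z'$ with $|z-z'|>21r$. The number of remaining points $z'\in\mathcal Z$ is bounded in terms of $n$. For large $r$, the local lemma therefore gives a set that is good at any prescribed finitely many points of $\mathcal Z$. Goodness at $z$ is a closed condition in the compact space $\{0,1\}^I$, and the claim follows.
\end{proof}

\begin{theorem}\label{scalar}
Assume \eqref{growth}, and let $P$ be a localized projection on $\ell^2(I)$ with $\sigma(P)<1/(2\pi)$. Then $P+\chi_Y-\Id$ is invertible for some $Y\subseteq I$.
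\end{theorem}

\begin{proof}
Take $r$ large and $Y$ as in Lemma \ref{everywhere}. By (G2), $r^{-3}\le w\le r^3$ on all of $I$. We show that $\chi_Y$ is bounded from below on $\Ran(P)$.

Let $f\in\Ran(P)$ and $z\in\mathcal Z$. Put $\theta_k=\min\{1,(7-|x_k-z|/r)_+\}$ and
\[
g=\widehat P\theta f=\theta f+[\widehat P,\theta]f-\theta\Theta f .
\]
The vector $g$ is supported in $F$ and equals $f-\Theta f$ on $F_0$. Moreover $Pg=g+(\Id-P)\Theta\theta f$. Consequently
\[
(P_F-\chi_{F\setminus Y})g=\chi_Yg+\chi_F(\Id-P)\Theta\theta f=\chi_Y[\widehat P,\theta]f+\xi,
\]
where
\[
\|\xi\|\le b_z:=\|\chi_{F\cap Y}f\|+\|\chi_F\Theta f\|+\delta\|\chi_Ff\| .
\]
An entry $(k,l)$ of $[\widehat P,\theta]$ vanishes unless $k,l\in F_1$ and $d_{kl}\le\ell$. Its modulus is at most $d_{kl}|P_{kl}|/r$. By (G2) and Schur's test,
\[
\|w[\widehat P,\theta]f\|\le\frac cr\,\|w\chi_{F_1}f\| .
\]
Now insert $g=G\chi_{F_1\cap Y}[\widehat P,\theta]f+G\xi$ into
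\[
\chi_{F_0}f=\chi_{F_0\cap Y}f+\chi_{F_0\setminus Y}(g+\Theta f).
\]
Conditions (G1)--(G3) yield
\[
\|w\chi_{F_0}f\|\le cr^{-\beta}\|w\chi_{F_1}f\|+cr^8b_z .
\]
Taking the $\ell^2$-norm over $z\in\mathcal Z$, we obtain
\[
\|wf\|\le cr^{-\beta}\|wf\|+cr^8\|\chi_Yf\|+cr^8\delta\|f\| .
\]
By \eqref{tail}, the last term is at most $cr^{-1}\|wf\|$. For large $r$ we conclude that $\|f\|\le cr^{11}\|\chi_Yf\|$.

The same argument applies to $(\Id-P,I\setminus Y)$ and shows that $\Id-\chi_Y$ is bounded from below on $\Ker(P)$. The assertion follows from \eqref{PQ}.
\end{proof}

We now remove the restriction on the size of the blocks, without any loss in the constant.

\begin{theorem}\label{block}
Assume \eqref{growth}, and let $P$ be a localized projection on an arbitrary Hilbert direct sum over $I$, with $\sigma(P)<1/(2\pi)$. Then $P+Q-\Id$ is invertible for some block diagonal projection $Q=\bigoplus_{i\in I}Q_i$.
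\end{theorem}

\begin{proof}
For $0<\eta<\frac12$, let $E_i^-$, $U_i$ and $E_i^+$ be the spectral projections of $P_{ii}$ for $[0,\eta]$, $(\eta,1-\eta)$ and $[1-\eta,1]$. Denote their direct sums by $E^-$, $U$ and $E^+$, and put $E=E^-+E^+$. Constants below do not depend on $\eta$. The identity
\[
P_{ii}-P_{ii}^2=\sum_{k\ne i}P_{ik}P_{ik}^*
\]
has two consequences. Taking traces gives $\operatorname{rank}U_i\le c/\eta$. Compressing by $E$ gives $\|(EP)_{ik}\|\le\eta^{1/2}$ for $i\ne k$. Let $P^\circ=P-\bigoplus_iP_{ii}$. Taking the geometric mean with the decay estimate for $P$, we get
\begin{equation}\label{small}
\|(EP^\circ)_{ik}\|\le c_s\,\eta^{1/4}(1+d_{ik})^{-s}\qquad(s>0).
\end{equation}
On $\Ran(E)$, the operator $H=EPE-E^-$ therefore differs from the unitary $E^+-E^-$ by at most $\eta+c\eta^{1/4}$. For small $\eta$ we have $\|H^{-1}\|\le2$, and these inverses are uniformly localized by Lemma \ref{wiener}.

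Consider the Schur complement
\[
P'=UPU-UPE\,H^{-1}EPU\qquad\text{on }\Ran(U).
\]
It is a projection. Indeed, for $y\in\Ran(U)$ and $f=y-H^{-1}EPy$ we have $Pf=P'y+E^-f$. The identity $\|Pf\|^2=\langle Pf,f\rangle$ then reduces to $\|P'y\|^2=\langle P'y,y\rangle$.

Since $EPU=EP^\circ U$, we have $UPU-P'=(UP^\circ E)H^{-1}(EP^\circ U)$. We estimate the blocks of the first factor in the Hilbert--Schmidt norm, and those of the other two in the operator norm, using \eqref{small}. This gives
\[
\|(P'-UPU)_{ik}\|_2\le c_s\,\eta^{1/4}(1+d_{ik})^{-s}.
\]
Thus $P'$ is localized, and \eqref{sigmabound} shows that $\sigma(P')^{1/2}\le\sigma(P)^{1/2}+c\eta^{1/4}$.

Fix $\eta$ so small that $\sigma(P')<1/(2\pi)$. Choose an orthonormal basis of each $\Ran(U_i)$ and place its members at $x_i$. This preserves the spread, and \eqref{growth} holds with a larger constant. Theorem \ref{scalar} gives a block diagonal projection $Q'\le U$ such that $P'+Q'-U$ is invertible on $\Ran(U)$.

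Put $Q=E^++Q'$. The compression of $P+Q-\Id$ to $\Ran(E)$ is $H$, and its Schur complement is $P'+Q'-U$. Both are invertible, hence so is $P+Q-\Id$.
\end{proof}

\section{Fusion frame systems and Riesz bases}

\subsection{Selection and refinement}

We first select from the given vectors.

\begin{theorem}\label{select}
Assume \eqref{growth}. Let $(V_i,v_i,\varphi^{(i)})_{i\in I}$ be a fusion frame system over a localized fusion frame, with $\sup_i|J_i|<\infty$ and spread less than $1/(2\pi)$. Then there are subsets $Y_i\subseteq J_i$ such that $(v_i\varphi_{ij})_{i\in I,\,j\in Y_i}$ is a Riesz basis for $\Hil$.

In particular, every localized frame $\psi$ with $\sigma(P_\psi)<1/(2\pi)$ contains a Riesz basis.
\end{theorem}

\begin{proof}
Place the index $(i,j)$ at $x_i$. This preserves \eqref{growth}, localization and the spread. Theorem \ref{scalar}, applied to $P_{v\varphi}$, gives a set $Y$ of pairs for which $\chi_YC_{v\varphi}:\Hil\to\ell^2(Y)$ is bijective. Its adjoint is the synthesis operator of the subfamily indexed by $Y$.
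\end{proof}

If we allow the local frames to vary, the condition becomes necessary as well, and the dimensions may be arbitrary.

\begin{theorem}\label{main}
Assume \eqref{growth}, and let $V=(V_i,v_i)_{i\in I}$ be a localized fusion frame. Then the following are equivalent.
\begin{itemize}
\item[(i)] $V$ has a Riesz refinement.
\item[(ii)] There are fusion frame systems over $V$ with arbitrarily small spread.
\item[(iii)] There is a fusion frame system over $V$ with spread less than $1/(2\pi)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) $\Rightarrow$ (ii): Let $W=(W_i,v_i)$ be a Riesz refinement and $Q=\bigoplus_i\pi_{W_i}$. For $0<t\le1$, let $\varphi^{(i)}$ consist of an orthonormal basis of $W_i$ together with $t$ times an orthonormal basis of $V_i\ominus W_i$. These local frames have the common bounds $t^2$ and $1$.

We identify $\ell^2(J_i)$ with $V_i$ by means of these bases. By \eqref{synth}, the Gram operator of the global frame becomes
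\[
\Gamma_t=M_tC_VD_VM_t,\qquad M_t=Q+t(\Id-Q).
\]
For $0\le t\le1$ we have $S_W\le D_VM_t^2C_V\le S_V$. So the nonzero spectra of the $\Gamma_t$ lie in a fixed compact interval in $(0,\infty)$. Let $P_t$ be the range projection of $\Gamma_t$. Then $P_0=Q$, because $W$ is a fusion Riesz basis. Integrating around that interval, we get
\[
P_t-Q=\frac1{2\pi\mathrm i}\oint(\zeta-\Gamma_t)^{-1}(\Gamma_t-\Gamma_0)(\zeta-\Gamma_0)^{-1}\,d\zeta .
\]
The operators $(\Gamma_t-\Gamma_0)/t$ are uniformly localized. By Lemma \ref{wiener}, so are the operators $(P_t-Q)/t$. Since $Q$ is block diagonal, \eqref{sigmabound} gives $\sigma(P_t)\le ct^2$.

(ii) $\Rightarrow$ (iii) is trivial.

(iii) $\Rightarrow$ (i): Apply Theorem \ref{block} to $P_{v\varphi}$. We obtain $Q=\bigoplus_iQ_i$ such that $QC_{v\varphi}:\Hil\to\Ran(Q)$ is bijective. Hence $D_{v\varphi}$ maps $\Ran(Q)$ bijectively onto $\Hil$. In particular, the operators $v_iD_{\varphi^{(i)}}$ are uniformly bounded from below on $\Ran(Q_i)$. Since the weights are bounded, so are the operators $D_{\varphi^{(i)}}$.

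The subspaces $W_i=D_{\varphi^{(i)}}\Ran(Q_i)\subseteq V_i$ are therefore closed, and $\bigoplus_iD_{\varphi^{(i)}}$ maps $\Ran(Q)$ isomorphically onto $(\sum_i\oplus W_i)_{\ell^2}$. By \eqref{synth}, $D_V$ maps the latter space bijectively onto $\Hil$.
\end{proof}

Thus the infimum of the spreads of all systems over $V$ is either $0$ or at least $1/(2\pi)$, and it is $0$ precisely when a Riesz refinement exists. Over such a refinement, centralized and distributed reconstruction agree for all local frames with common bounds \cite[Theorem 4.9]{KB}. For ordinary frames the characterization reads as follows.

\begin{corollary}
Assume \eqref{growth}. A localized frame $(\psi_i)_{i\in I}$ contains a Riesz basis if and only if there are positive numbers $t_i$, bounded above and away from zero, such that the Gram projection of $(t_i\psi_i)_{i\in I}$ has spread less than $1/(2\pi)$.
\end{corollary}

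\begin{proof}
Such a rescaling preserves localization and does not change which subfamilies are Riesz bases. So sufficiency follows from Theorem \ref{select}. For necessity, omit the zero vectors and take $V_i=\mathbb C\psi_i$ and $v_i=\|\psi_i\|$. The construction in (i) $\Rightarrow$ (ii) is then a rescaling with $t_i\in\{t,1\}$.
\end{proof}

\begin{corollary}\label{thin}
Suppose that $\sup_x\#\{i:|x_i-x|\le R\}=o(R^2)$ as $R\to\infty$. Then every localized fusion frame over $I$ has a Riesz refinement, and every localized frame over $I$ contains a Riesz basis.
\end{corollary}

\begin{proof}
The inner sums in \eqref{spread} are uniformly bounded, so every localized projection has spread $0$.
\end{proof}

This applies to all relatively separated planar sets of upper Beurling density zero.

\subsection{Optimality of the constant}

On lattices the spread is an ordinary second moment.

\begin{lemma}\label{lattice}
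Let $I=\Lambda\subset\mathbb R^2$ be a lattice of covolume $a$, with $x_\lambda=\lambda$. Suppose that $P$ is localized and that $p(\nu)=\|P_{\lambda,\lambda+\nu}\|_2$ does not depend on $\lambda$. Then
\[
\sigma(P)=\frac1{2a}\sum_{\nu\ne0}|\nu|^2p(\nu)^2 .
\]
\end{lemma}

\begin{proof}
Fix $\nu\neq0$, and let $\vartheta$ be the angle between $\nu$ and $\lambda-x$. As $|\lambda-x|\to\infty$,
\[
\big(|\lambda+\nu-x|-|\lambda-x|\big)^2=|\nu|^2\cos^2\vartheta+o(1).
\]
Sum over $|\lambda-x|\le R$ and divide by $\pi R^2$. By comparison with an integral, the result tends to $|\nu|^2/(2a)$, uniformly in $x$. For $R\ge1$ it is at most $c|\nu|^2$, so we may sum over $\nu$ by dominated convergence.
\end{proof}

Let $\mathcal F$ be the Fock space of entire functions with $\int_{\mathbb C}|f(z)|^2e^{-\pi|z|^2}\,dA(z)<\infty$. Its normalized reproducing kernels are
\[
k_\lambda(z)=e^{\pi\bar\lambda z-\pi|\lambda|^2/2},\qquad
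\langle f,k_\lambda\rangle=f(\lambda)e^{-\pi|\lambda|^2/2}.
\]
The Bargmann transform identifies them with the time-frequency shifts of the Gaussian. We use three known facts.
\begin{itemize}
\item For $\Lambda=\sqrt a\,(\mathbb Z+\mathrm i\mathbb Z)$ with $0<a<1$, the family $\psi=(k_\lambda)_{\lambda\in\Lambda}$ is a frame \cite{Lyu,SW}.
\item It satisfies $\langle S_\psi^{-1}k_0,k_0\rangle=a$, by the Wexler--Raz relations \cite{Gro}.
\item No family of kernels $k_\lambda$ is a Riesz basis for $\mathcal F$ \cite{Sei92}.
\end{itemize}

\begin{proposition}\label{gauss}
For every $0<a<1$, the frame $\psi$ is localized and $\sigma(P_\psi)=1/(2\pi)$. Consequently, Theorem \ref{select} and the implication (iii) $\Rightarrow$ (i) in Theorem \ref{main} become false if ``less than'' is replaced by ``at most''.
\end{proposition}

\begin{proof}
Localization follows from $|\langle k_\lambda,k_\mu\rangle|=e^{-\pi|\lambda-\mu|^2/2}$. Put $g=S_\psi^{-1}k_0$ and $p_\lambda=\langle g,k_\lambda\rangle$. Since $S_\psi^{-1}D_\psi=D_\psi(C_\psi D_\psi)^\dagger$, Lemma \ref{wiener} shows that $g$ is a series in the $k_\lambda$ with rapidly decreasing coefficients. In particular, $zg(z)$ and $zg'(z)$ belong to $\mathcal F$.

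The unitaries $(T_\lambda f)(z)=k_\lambda(z)f(z-\lambda)$, $\lambda\in\Lambda$, commute with $S_\psi$. Hence $S_\psi^{-1}k_\lambda=T_\lambda g$ and $|(P_\psi)_{\lambda\mu}|=|p_{\lambda-\mu}|$. Moreover,
\[
(T_\lambda g)(0)=p_{-\lambda}=\overline{p_\lambda},\qquad
(T_\lambda g)'(0)=\pi\bar\lambda\,\overline{p_\lambda}+g'(-\lambda)e^{-\pi|\lambda|^2/2}.
\]
The expansion $f=\sum_\lambda\langle f,k_\lambda\rangle T_\lambda g$ converges in $\mathcal F$, hence locally uniformly. Evaluating it at $0$ for $f(z)=zg'(z)$, and replacing $\lambda$ by $-\lambda$, gives
\[
\sum_\lambda\lambda\,p_\lambda\,g'(-\lambda)e^{-\pi|\lambda|^2/2}=0 .
\]
Differentiating it at $0$ for $f(z)=zg(z)$ now gives
\[
a=g(0)=\sum_\lambda\lambda p_\lambda\,(T_\lambda g)'(0)=\pi\sum_\lambda|\lambda|^2|p_\lambda|^2 .
\]
By Lemma \ref{lattice}, $\sigma(P_\psi)=1/(2\pi)$.

Finally, $\psi$ is the global frame of the system with $V_\lambda=\mathbb Ck_\lambda$, $v_\lambda=1$ and $\varphi^{(\lambda)}=(k_\lambda)$. A Riesz refinement of this fusion frame would give a Riesz basis of kernels $k_\lambda$, and none exists.
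\end{proof}

\end{document}
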